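# When Less Communication Lowers the Error of Differentially Private Periodic Averaging: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that learn a shared model under resource and privacy budgets commonly perturb their gradients with Gaussian noise and average their models every $\tau$ iterations. Worst-case error bounds grow with $\tau$, so existing designs communicate as often as the budget permits. This paper asks whether that is right for a fixed loss. We compare the limiting error of period $\tau$ with that of period one, at the same learning rate and noise level, on an arbitrary smooth strongly convex loss. The answer is governed by $\Lambda=M\eta L(\tau-1)$, where $M$ is the number of devices, $\eta$ the learning rate and $L$ the smoothness constant. It changes abruptly at $\Lambda=2+O(1/M)$. Below this threshold, the two squared gradient norms agree up to factors independent of the loss, the dimension and the condition number $\kappa$. Above it, communicating less can be better by an unbounded factor. For the optimality gap, the largest possible gain from communicating less jumps from $\Theta(\kappa^{1/4})$ to $\Theta(\kappa)$. The largest possible harm to the squared gradient norm is a factor $\Theta((1+\Lambda)^2)$.

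## 1 Introduction

Federated learning [2] lets sensors and other small devices train a model without giving up their records. Radio transmissions are expensive for such devices, and the transmitted models can reveal private information. Hu, Guo, Ratazzi and Gong [1] address both problems with differentially private periodic averaging SGD (DP-PASGD). Each device adds Gaussian noise to every gradient, and a server averages the local models once every $\tau$ iterations.

To configure the scheme, they minimize an upper bound on its error. The part of that bound that persists as the number of iterations grows is proportional to $1+\Lambda$, where

$$\Lambda:=M\eta L(\tau-1).$$

The bound increases with the period and with the noise. For a given number of iterations, their design therefore takes the shortest affordable period and the least admissible noise.

A bound can be monotone when the error is not. We therefore ask: *on one fixed loss, how much better or worse can period $\tau$ be than averaging at every iteration?* The baseline has the same learning rate, number of iterations and privacy guarantee, and it communicates $\tau$ times as often. Worst-case rates cannot answer this question, because the baseline may be far below its own worst case.

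There is a simple reason why less communication can help. Between aggregations, the devices wander farther than their average does. If the loss is nearly flat in a region with steep walls, the devices hit the walls and are pushed back, while their average stays inside. We determine when this effect is strong enough to absorb all the noise in the average, and show that no other loss achieves this sooner, up to an $O(1/M)$ change in $\Lambda$.

The contributions are the following.

- We bound the ratio of the limiting squared gradient norms from both sides, on every loss. Up to absolute constants, it lies between $\max\{1-\Lambda/2-2\Lambda/M,0\}^2$ and $(1+\Lambda)^2$ (Theorem 1).
- We show that communicating less reduces the limiting optimality gap by at most a factor $O(\kappa^{1/4})$ below the threshold, and by at most $5\kappa$ in general (Theorem 2).
- We construct losses that match these four bounds, up to constants and an $O(1/M)$ shift of the threshold (Theorem 3).
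- We show that, above the threshold, the error can also decrease when the privacy noise increases (Corollary 1).

Section 2 reviews earlier work and Section 3 collects the tools. Section 4 defines the model. Section 5 proves the comparison bounds and Section 6 gives the matching constructions. Section 7 returns to the design problem, and Section 8 concludes.

## 2 Related Works

Worst-case rates for periodic averaging were obtained in [3]–[6]. Glasgow, Yuan and Ma [7] proved matching lower bounds for convex losses by analyzing the bias of the local iterates. Recent work sharpens the theory for heterogeneous devices [8], [9]. These results concern the largest error over a class of losses. Comparisons that favor local steps, such as those in [6], give the baseline the same number of communication rounds. Here both methods run on the same loss, and the baseline has more rounds.

Less is known for a fixed loss. On a common quadratic, the period does not affect the averaged model [10], [6]. Following the Markov chain approach of Dieuleveut, Durmus and Bach [11], Mangold et al. [12] expand the stationary bias and variance of federated averaging for small learning rates. This is the closest work to ours. Such expansions need higher derivatives, and their remainders depend on the loss. Our comparison is non-asymptotic in the learning rate and uniform over losses. To our knowledge, neither such a comparison nor the threshold has been established before.

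Local steps have also been seen to improve test accuracy [13], which has been explained by a drift toward flatter minima [14]. The idea that disagreement among devices smooths the loss appears in [15]. Our gains concern the training objective itself, with a unique minimizer.

Several tools are borrowed. The second-moment identity for period one is a fluctuation–dissipation relation [16]. Running two coupled diffusions at different speeds is an idea from Kuwada's space-time Wasserstein estimates [17]. Lemma 2 is a high-dimensional limit for summary statistics, in the spirit of [18]. We prove the versions that we need.

## 3 Background

We write $|x|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector, and $t_+=\max\{t,0\}$.

### 3.1 Smooth Convex Functions

If $f$ is convex and $1$-smooth, then [19, Theorem 2.1.5]

$$\langle x-y,\nabla f(x)\rangle\ge f(x)-f(y)+\tfrac12|\nabla f(x)-\nabla f(y)|^2. \tag{1}$$

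If $f$ is also $\lambda$-strongly convex and $\eta\le1$, the map $x\mapsto x-\eta\nabla f(x)$ multiplies distances by a factor between $1-\eta$ and $1-\eta\lambda$. We also use

$$\sum_{j<k}(1-\eta)^{2j}\ge\tfrac12(1-e^{-2})k\ge\tfrac25k\qquad\text{if }\eta k\le1, \tag{2}$$

which follows by evaluating the sum at $\eta=1/k$.

### 3.2 Wasserstein Distance

The distance $W_2(\mu,\nu)$ is the least value of $\|X-Y\|$ over couplings of $\mu$ and $\nu$. Given $X\sim\mu$, an optimal $Y$ can be constructed on an extension of the probability space [20]. Let $\gamma_t=\mathcal N(0,tI_d/d)$, which has second moment $t$.

**Lemma 1.** *If $W_2(\pi*\gamma_t,\pi)\le D$, then $W_2(\pi*\gamma_{s+nt},\pi*\gamma_s)\le nD$ for all $s\ge0$ and integers $n\ge0$.*

*Proof.* Convolving both laws with the same Gaussian does not increase $W_2$. Apply this with $\gamma_{s+it}$ for $0\le i<n$, and use the triangle inequality. ∎

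## 4 DP-PASGD and Its Error Floors

### 4.1 System Model

In each round, all $M$ devices start from the global model and perform $\tau$ updates

$$w\leftarrow w-\eta(\nabla f(w)+b),\qquad b\sim\mathcal N(0,\sigma^2I_d),$$

with independent noise. The next global model is the average of the results. We make three assumptions.

1. The loss $f$ is $L$-smooth and $\lambda$-strongly convex. We put $\kappa=L/\lambda$.
2. All devices evaluate the exact gradient of $f$. This is the unbiased-gradient model of [1] with zero mini-batch variance, so the only randomness is the privacy noise.
3. We have $M\ge2$, $\tau\ge2$ and $\eta L\tau\le1$. The last inequality is equivalent to the condition $\eta L+\eta^2L^2\tau(\tau-1)\le1$ of [1].

The baseline uses period one with the same $f,M,\eta,\sigma$. For a given number of iterations, the privacy guarantee in [1] is the same for both periods.

### 4.2 Error Floors

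Coupling the noise shows that a round contracts $W_2$ by $(1-\eta\lambda)^\tau$. The global model therefore converges geometrically to a unique stationary law $\pi_\tau$. Its errors converge to the *floors*

$$B_\tau=\mathbb E_{\pi_\tau}f-\min f,\qquad G_\tau=\mathbb E_{\pi_\tau}|\nabla f|^2 .$$

Define $\pi_1,B_1,G_1$ in the same way for the baseline. Put

$$\chi=1-\frac\Lambda2-\frac{2\Lambda}M,\qquad \bar\chi=1-\frac\Lambda2+\frac{\Lambda^2}{6M}.$$

A configuration is *below the threshold* if $\chi>0$ and *above the threshold* if $\bar\chi<0$. Since $\Lambda<M$, every $\Lambda\ge3$ is above it. A configuration that is neither satisfies $2-8/M\le\Lambda\le2+3/M$.

Rescaling the model and the loss does not change $\Lambda$, $\kappa$ or the ratios of floors. In all proofs we therefore take

$$L=1,\qquad d\eta^2\sigma^2=1,\qquad \Theta:=\frac1{2\eta M}.$$

Then $\eta\le1/2$, each local step adds noise with law $\gamma_1$, and each baseline step adds noise with law $\gamma_{1/M}$.

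## 5 Comparison Analysis of DP-PASGD

### 5.1 Gradient Norm

**Theorem 1 (Comparison of Gradient Floors).** *Under Assumptions 1–3, for every loss and dimension,*

$$\frac{(\chi_+)^2}{144}\le\frac{G_\tau}{G_1}\le64(1+\Lambda)^2 .$$

*If $\Lambda\le1$, then $G_\tau/G_1=1+O(\sqrt\Lambda)$ with an absolute constant.*

*Proof.* Assume that $f$ has minimum $0$ at the origin. Start the two schemes independently from their stationary laws. In a given round, let $\theta$ be the initial global model and $w_k$ the model of device 1 after $k$ steps. Write

$$a_k=\|\nabla f(w_k)\|,\quad \bar a=\frac1\tau\sum_{k<\tau}a_k,\quad D=\eta\tau\bar a,\quad u=\sqrt{G_1},\quad A=2(1+\Lambda)u .$$

Thus $G_\tau=a_0^2$ and $D\le\bar a$. The gradient steps of one device in one round have total $L^2$ length at most $D$.

The next global model has law $\pi_\tau$. It lies within $D$ of $\theta$ plus the averaged noise of the round. The same reasoning applies to the baseline, so

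$$W_2(\pi_\tau*\gamma_{\tau/M},\pi_\tau)\le D,\qquad W_2(\pi_1*\gamma_{1/M},\pi_1)\le\eta u. \tag{3}$$

*Step 1: local models against the global model.* For $1\le k<\tau$, write $k=s+n\tau/M$ with $n=\lfloor kM/\tau\rfloor$. Let $N_s\sim\gamma_s$ be independent of $\theta$. The law of $w_k$ is within $D$ of $\pi_\tau*\gamma_k$. Since $\nabla f$ is $1$-Lipschitz, Lemma 1 gives

$$\big|a_k-\|\nabla f(\theta+N_s)\|\big|\le(n+1)D .$$

We next use (1), then Jensen's inequality with $s<\tau/M$, and then smoothness together with (3):

$$\tfrac12\|\nabla f(\theta+N_s)-\nabla f(\theta)\|^2\le\mathbb Ef(\theta+N_s)-B_\tau\le\mathbb Ef(\theta+N_{\tau/M})-B_\tau\le a_0D+\tfrac12D^2 .$$

Hence $|a_k-a_0|\le(kM/\tau+2)D+\min\{a_0,\sqrt{2a_0D}\}$. Summing over $1\le k<\tau$ and dividing by $\tau$ yields

$$|\bar a-a_0|\le(1-\chi)\bar a+\min\{a_0,\sqrt{2a_0D}\}. \tag{4}$$

In particular, $\chi\bar a\le2a_0$.

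*Step 2: local models against the baseline.* Drive the baseline $y_k$ by the average of the devices' noise vectors. Let $e_k$ be the sum, since the start of the round, of device 1's noise minus this average. Because the noise is Gaussian, $e_k\sim\gamma_{k(M-1)/M}$ is independent of the entire baseline trajectory.

Put $\Delta_k=w_k-e_k-y_k$, $g=\nabla f(w_k)$ and $g'=\nabla f(y_k)$. The noise cancels, so

$$\Delta_{k+1}=\Delta_k-\eta(g-g').$$

The vectors $e_\tau$ of the $M$ devices sum to zero. Aggregation therefore replaces $\Delta_\tau$ by its average over the devices. By symmetry and Jensen's inequality, this does not increase its $L^2$ norm.

By (3) and Lemma 1, there is $\tilde y\sim\pi_1$ with $\|y_k+e_k-\tilde y\|\le k(M-1)\eta u\le\Lambda u$. Applying (1) twice gives

$$\mathbb E\langle\Delta_k,g\rangle\ge\mathbb Ef(w_k)-B_1+\tfrac12(a_k-u)^2-\Lambda ua_k,$$

$$-\mathbb E\langle\Delta_k,g'\rangle=\mathbb E\langle y_k-w_k,g'\rangle\ge B_1-\mathbb Ef(w_k)+\tfrac12\|g-g'\|^2 .$$

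The loss values cancel in the sum. As $\eta\le1$,

$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\eta\big[(a_k-u)^2-2\Lambda ua_k\big].$$

The numbers $a_k$ are the same in every round. Summing over arbitrarily many rounds shows that

$$\frac1\tau\sum_{k<\tau}(a_k-u)^2\le2\Lambda u\bar a. \tag{5}$$

Equivalently, $\tau^{-1}\sum_k a_k^2+u^2\le A\bar a$. Consequently,

$$\frac u{2(1+\Lambda)}\le\bar a\le\Big(\frac1\tau\sum_{k<\tau}a_k^2\Big)^{1/2}\le A. \tag{6}$$

If $\chi>0$, then $\Lambda<2$, and (4) and (6) give $a_0\ge\chi u/12$. This is the lower bound.

*Step 3: the global model against the baseline.* We now let the baseline run at speed $\omega^2$, for any $\omega>0$. This theorem needs only $\omega=1$, but Theorem 2 uses other values.

Let $W$ be a Brownian motion with $W(t)\sim\gamma_{t/M}$. Use its unit increments as the averaged noise of the devices, and generate their deviations from the average independently of $W$. Let $i=\lfloor t\rfloor$ and $k=i\bmod\tau$. With $w_k,e_k$ taken from the current round, define

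$$X(t)=w_k-e_k-(t-i)\eta\nabla f(w_k)+W(t)-W(i).$$

For $j=\lfloor\omega^2t\rfloor$, define

$$Y(t)=y_j-(\omega^2t-j)\eta\nabla f(y_j)+\omega\big(W(t)-W(j/\omega^2)\big),$$

and let $y_{j+1}$ be its value at the end of this interval. Each interval adds noise $\gamma_{1/M}$, so $(y_j)$ is again the stationary baseline.

As in Step 2, aggregation does not increase $\|X-Y\|$. Between aggregations, Itô's formula gives

$$\frac d{dt}\|X-Y\|^2=-2\eta\big[T_1+\omega^2T_2-(\omega-1)^2\Theta\big], \tag{7}$$

where $T_1=\mathbb E\langle X-Y,\nabla f(w_k)\rangle$ and $T_2=\mathbb E\langle Y-X,\nabla f(y_j)\rangle$. Adding fresh centered noise to $X-Y$ changes neither quantity.

For $T_1$, add fresh noise to $Y+e_k$ so that the noise of the current baseline step reaches second moment $1/M$. By (3) and Lemma 1, the result is within $(k(M-1)+2)\eta u\le A/2$ of a vector with law $\pi_1$. The increment $W(t)-W(i)$ is independent of $w_k$. Thus (1) gives

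$$T_1\ge\mathbb Ef(w_k)-B_1-\tfrac12Aa_k-\eta a_k^2 .$$

Convexity at $\theta$ gives $\mathbb Ef(w_k)\ge B_\tau-a_0D$. By (6), the average of $T_1$ over a round is at least $B_\tau-B_1-a_0A-A^2$.

For $T_2$, note that $X$ is within $D$ of $\theta$ plus the increment of $W$ since the round began. Add fresh noise so that this increment reaches second moment $\tau/M$. By (3), the result is within $2D\le2A$ of a vector with law $\pi_\tau$. The Brownian increment in $Y$ is independent of $y_j$. Using (1) and $u\le A/2$,

$$T_2\ge B_1-B_\tau+\tfrac12(a_0-u)^2-2Au-\eta u^2\ge B_1-B_\tau+\tfrac12a_0^2-\tfrac12a_0A-A^2 .$$

Integrating (7) over arbitrarily many rounds now yields

$$(\omega^2-1)(B_1-B_\tau)+\omega^2\big(\tfrac12a_0^2-\tfrac12a_0A-A^2\big)\le(\omega-1)^2\Theta+a_0A+A^2. \tag{8}$$

At $\omega=1$ this reads $(a_0-4A)(a_0+A)\le0$. Hence $a_0\le4A$, which is the upper bound.

Finally, suppose $\Lambda\le1$. Then $a_0$ and $\bar a$ are $O(u)$, while $D\le\Lambda\bar a$ and $1-\chi\le3\Lambda/2$. Inequalities (4) and (5) give $|a_0-u|=O(\sqrt\Lambda)\,u$. ∎

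Step 1 explains the constant $2$. After $k$ steps, a device has accumulated as much noise as the average accumulates in $kM$ steps. Stationarity bounds the transport cost of that noise by about $kM\eta\bar a$. The mean of $kM\eta L$ over a round is $\Lambda/2$. While this is less than one, the local gradients cannot be explained by the local noise alone, so the gradient at the global model must be comparable to them.

### 5.2 Optimality Gap

**Theorem 2 (Comparison of Loss Floors).** *Under Assumptions 1–3, there is an absolute constant $C$ such that, for every loss and dimension,*

$$\frac{B_1}{B_\tau}\le5\kappa,\qquad\text{and}\qquad\frac{B_1}{B_\tau}\le\frac{C\kappa^{1/4}}{\chi^2}\quad\text{if }\chi>0 .$$

*Proof.* We keep the notation above. Stationarity of $\|y\|^2$ for $y\sim\pi_1$ gives $\mathbb E\langle y,\nabla f(y)\rangle=\Theta+\eta u^2/2$. Together with (1), this shows that $B_1\le\Theta$.

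Let $\operatorname{Var}$ denote the trace of the covariance. A gradient step multiplies the variance by at least $(1-\eta)^2$, so (2) gives $\operatorname{Var}(w_\tau\mid\theta)\ge2\tau/5$. Put $m(\theta)=\mathbb E[w_\tau\mid\theta]$. Coupling the noise shows that $\theta-m(\theta)$ is $\eta\tau$-Lipschitz. The devices are independent given $\theta$, so stationarity implies

$$\operatorname{Var}\theta\ge(1-\eta\tau)^2\operatorname{Var}\theta+\frac{2\tau}{5M}.$$

Thus $\operatorname{Var}\theta\ge2\Theta/5$. Strong convexity gives $B_\tau\ge\Theta/(5\kappa)$, which proves the first claim.

For the second claim, we may assume $B_1>B_\tau$. Take $\omega=1+\varepsilon$ in (8), with $0<\varepsilon\le1$. Since $a_0\le4A$ and $a_0^2-a_0A\ge-A^2/4$, we obtain

$$2\varepsilon(B_1-B_\tau)\le\varepsilon^2\Theta+10A^2 .$$

If $10A^2\le\Theta$, choose $\varepsilon^2=10A^2/\Theta$. Otherwise use $B_1\le\Theta$. In both cases,

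$$B_1-B_\tau\le A\sqrt{10\Theta}. \tag{9}$$

It remains to bound $A$ and $\Theta$ in terms of $B_\tau$. We have $a_0^2\le2B_\tau$, so Theorem 1 and (4) give

$$A\le6u\le\frac{72\sqrt{2B_\tau}}\chi,\qquad \bar a\le\frac{2\sqrt{2B_\tau}}\chi .$$

By (3), $(\|\theta\|^2+\tau/M)^{1/2}\le\|\theta\|+D$. Square this, divide by $2\eta\tau$, and use $\|\theta\|^2\le2\kappa B_\tau$ to get

$$\Theta\le\bar a\|\theta\|+\tfrac12\bar a^2\le\frac{8\sqrt\kappa\,B_\tau}{\chi^2}.$$

Substitution into (9) completes the proof. ∎

## 6 Matching Constructions

### 6.1 A High-Dimensional Limit

Our examples have the form $f(z,y_1,\dots,y_n)=F(z,|y_1|,\dots,|y_n|)$. Here $z$ is a scalar, $F$ does not depend on $d$, and block $y_i$ occupies a fraction of the coordinates tending to $\nu_i>0$. We assume that $f$ is $1$-smooth and $\lambda$-strongly convex in every dimension.

Write $r=(r_1,\dots,r_n)$ and $h_{i,k}=\partial_{r_i}F(z_k,r_k)/r_{i,k}\in[\lambda,1]$. A *cycle* of period $\tau$ is a sequence with positive radii that satisfies

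$$z_{k+1}=z_k-\eta\,\partial_zF(z_k,r_k),\qquad r_{i,k+1}^2=(1-\eta h_{i,k})^2r_{i,k}^2+\nu_i, \tag{10}$$

together with $z_\tau=z_0$ and

$$\Big(1-\prod_{k<\tau}(1-\eta h_{i,k})^2\Big)r_{i,0}^2=\frac{\nu_i}M\sum_{k<\tau}\ \prod_{k<j<\tau}(1-\eta h_{i,j})^2. \tag{11}$$

Note that $r_{i,k}^2\ge\nu_i/M$ along a cycle. For period one, put $g_i=\partial_{r_i}F$. The conditions become

$$\partial_zF=0,\qquad 2r_ig_i-\eta g_i^2=2\nu_i\Theta,\qquad\text{so that}\quad\nu_i\Theta\le r_ig_i\le2\nu_i\Theta. \tag{12}$$

**Lemma 2.** *For every period, including one, a cycle exists. For any cycle, as $d\to\infty$,*

$$B_\tau\to F(z_0,r_0)-\min F,\qquad a_k\to|\nabla F(z_k,r_k)| .$$

*Proof.* Let $P_i$ be the product on the left of (11) and $Q_i$ its right side. Consider the continuous map that sends $(z_0,r_0)$ to $z_\tau$ and the radii $(P_ir_{i,0}^2+Q_i)^{1/2}$. These radii lie between $\sqrt{\nu_i/M}$ and $r_{i,\tau}$. Let $(z^*,0)$ be the minimizer of $F$. Each step of (10) multiplies the squared distance to it by at most $(1-\eta\lambda)^2$ and then adds $1$. The map therefore preserves the compact convex set

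$$\big\{r_i\ge\sqrt{\nu_i/M}\ \text{ for all } i,\quad (z-z^*)^2+|r|^2\le1/(\eta\lambda)\big\}.$$

Brouwer's theorem gives a cycle.

Given a cycle, define a surrogate round. Start at $z_0$, with independent centered isotropic Gaussian blocks of second moments $r_{i,0}^2$. At step $k$, move the scalar to $z_{k+1}$, multiply block $i$ by $1-\eta h_{i,k}$, and add the device's noise rescaled to second moment $\nu_i$. The blocks remain isotropic Gaussians, with second moments $r_{i,k}^2$. By (11), averaging restores the initial law.

The block norms converge to $r_{i,k}$ in $L^2$. At the surrogate iterates, the true and surrogate updates therefore differ by $o(1)$ in $L^2$. True gradient steps are nonexpansive, so one true round moves the initial law by $o(1)$ in $W_2$. The contraction factor of a round does not depend on $d$, so this law is within $o(1)$ of $\pi_\tau$. The local iterates are then also within $o(1)$ of the surrogate ones. Smoothness gives both limits. ∎

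### 6.2 Tightness of the Comparison Bounds

Fix $\eta L$, $M$ and $\tau$. Let $\Gamma(\kappa)$ be the supremum of $B_1/B_\tau$ over all dimensions and all losses satisfying Assumption 1 with condition number $\kappa$.

**Theorem 3 (Tightness).** *The following statements hold, where the extrema range over all dimensions and losses.*

*(a) $\inf G_\tau/G_1\le4(\bar\chi_+)^2$. If $\bar\chi<0$, then $\Gamma(\kappa)=\Omega(\kappa)$.*

*(b) $\sup G_\tau/G_1\ge c(1+\Lambda)^2$ for an absolute constant $c>0$.*

*(c) For every configuration, $\Gamma(\kappa)=\Omega(\kappa^{1/4})$.*

*The constants in $\Omega(\cdot)$ may depend on $\eta L$, $M$ and $\tau$. With Theorem 2, it follows that*

$$\Gamma(\kappa)\asymp\begin{cases}\kappa^{1/4}&\text{below the threshold},\\ \kappa&\text{above the threshold}.\end{cases}$$

*Proof of (a).* Use one block and no scalar coordinate, with

$$F(r)=\tfrac\lambda2r^2+\tfrac{1-\lambda}2(r-\rho)_+^2. \tag{13}$$

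Run (10) from $r_0=r$, and let $H(r)$ be the right side of (11) minus its left side. This function is continuous in $r$ and in $\lambda\ge0$, and it is positive for small $r$. So if $H(r)<0$, there is a cycle with $r_0<r$.

Set $\lambda=0$ and $r^2=\rho^2+q$ with $q\ge0$, and let $\rho\to\infty$. Both $r_k^2-\rho^2$ and $2\rho^2h_k$ converge to $q_k$, where $q_0=q$ and $q_{k+1}=(1-\eta)q_k+1$. Hence $H(r)\to\tau/M-\eta\sum_{k<\tau}q_k$. Since $q_k\ge(1-\eta k)q+k-\eta k(k-1)/2$, we get

$$\lim_{\rho\to\infty}H(r)\le\frac\tau M\Big(\bar\chi-\frac{\eta Mq}2\Big).$$

Choose $q\ge0$ with $\eta Mq>2\bar\chi$. For large $\rho$, and then all small $\lambda>0$, there is a cycle with $r_0<r$. Its gradient satisfies $F'(r_0)\le\lambda r+q/(2\rho)$.

For period one, (12) and $F'(t)\ge t-\rho$ show that the gradient $g$ satisfies $g(\rho+g)\ge\Theta$. Thus $g\ge g_\rho$, where $g_\rho>0$ does not depend on $\lambda$ and $\rho g_\rho\to\Theta$.

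Let $d\to\infty$, then $\lambda\to0$, then $\rho\to\infty$. Lemma 2 gives $\inf\sqrt{G_\tau/G_1}\le q/(2\Theta)=\eta Mq$. This proves the first claim.

If $\bar\chi<0$, take $q=0$ and fix a large $\rho$. For all small $\lambda$, the limits as $d\to\infty$ satisfy $B_\tau\le\lambda\rho^2/2$ and $B_1\ge G_1/2\ge g_\rho^2/2$. Their ratio is at least $\kappa g_\rho^2/\rho^2$.

*Proof of (b).* Quadratic losses have $G_\tau=G_1$, so it suffices to obtain a ratio of order $\Lambda^2$. Let $\rho=\sqrt{\tau-1}/7$ and $\mathcal C=\{|y|\le\rho+z\}$. For $\lambda\le1/2$, set

$$f(z,y)=\tfrac14\operatorname{dist}((z,y),\mathcal C)^2+\tfrac14z^2+\tfrac\lambda2|y|^2 .$$

Half the squared distance to a closed convex set is convex and $1$-smooth, so $f$ is admissible.

Let $-p$ be the $z$-derivative of the first term, so that $p\ge0$. A cycle satisfies $z_{k+1}=(1-\eta/2)z_k+\eta p_k$. With bars denoting averages over $k<\tau$, periodicity gives $\bar z=2\bar p$ and

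$$z_0=\frac{\eta\sum_k(1-\eta/2)^{\tau-1-k}p_k}{1-(1-\eta/2)^\tau}\ge\bar p .$$

In particular, all $z_k\ge0$. For $z\ge0$ we have $p=(r-\rho-z)_+/4$ and $\nabla F=(z/2-p,\ p+\lambda r)$, so $|\nabla F|\ge z/\sqrt8$.

By (2), $r_k\ge\frac35\sqrt k$. Hence $\bar r\ge\frac3{10}\sqrt{\tau-1}\ge2\rho$. From $4\bar p\ge\bar r-\rho-\bar z$ we obtain $\bar p\ge\rho/6$, and therefore $|\nabla F(z_0,r_0)|\ge\rho/17$.

For period one, take $\lambda<\Theta/\rho^2$. Again $z\ge0$, and (12) forces $r>\rho$. It then gives $|\nabla F|\le2\Theta/\rho$. The ratio of the two gradient norms is at least $\rho^2/(34\Theta)=\Lambda/833$.

*Proof of (c).* We use two blocks. A small block exerts a force on $z$ that depends on the period. A large block balances a linear term, which converts the resulting displacement into a difference in loss.

Let $\alpha=\kappa^{-1/4}$ be small and $\delta\in(0,1)$. Below, constants in $O(\cdot)$ depend only on $\eta,M,\tau$. Give the blocks $y$ and $y'$ the fractions $\alpha^2$ and $1-\alpha^2$. Put $\mathcal C=\{|y|\le\alpha z\}$ and $\mathcal C'=\{|y'|\le1/\alpha-z\}$. For $x=(z,y,y')$, let

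$$f(x)=\tfrac18\operatorname{dist}((z,y),\mathcal C)^2+\tfrac18\operatorname{dist}((z,y'),\mathcal C')^2+\tfrac18(z-2\delta)_+^2+\tfrac{\alpha^4}2|x|^2-sz .$$

This loss is $\alpha^4$-strongly convex, and it is $1$-smooth for $\alpha^4\le1/4$. Let $p,p'\ge0$ be the radial derivatives of the first two terms. They have the following forms.

- If $z\ge-\alpha r$, then $p=(r-\alpha z)_+/(4+4\alpha^2)$ and the first term has $z$-derivative $-\alpha p$. Otherwise $p=r/4$ and that derivative is $z/4\le-\alpha p$.
- The second term is nondecreasing in $z$. For $z\le1/\alpha$, its $z$-derivative equals $p'=(r'-1/\alpha+z)_+/8$.

*The baseline.* At $z=\delta$, choose radii that solve the radial equations in (12). They exist by continuity and do not depend on $s$. Denote the corresponding values of $p,p'$ by $p_*,p_*'$. Set $s=p_*'-\alpha p_*+\alpha^4\delta$, which makes this point a cycle of period one.

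By (12), the small block has $g^2\le rg\le2\alpha^2\Theta$. The large block must have $r'>1/\alpha-\delta$, since otherwise $r'g'\le\alpha^2$. Its gradient is therefore $O(\alpha)$ as well. Thus the baseline gradient and $s$ are both $O(\alpha)$.

*Location of a cycle of period $\tau$.* By (6) and Lemma 2, all gradients along such a cycle are $O(\alpha)$. Hence $p_k,p_k'=O(\alpha)$ and $z_k=z_0+O(\alpha)$. If $z_k>2\delta$, then $\partial_zF\ge(z_k-2\delta)/4-O(\alpha)$. If $z_k<0$, the gradient of the first term has norm at least $|z_k|/4$, so $\partial_zF\le-|z_k|/4+O(\alpha)$. It follows that

$$-O(\alpha)\le z_k\le2\delta+O(\alpha). \tag{14}$$

*The large block.* The following holds for both periods. Since $p_k'=O(\alpha)$, we have $r_k'\le1/\alpha-z_0+O(\alpha)$. Some $p_k'$ is positive, because otherwise (11) would give $r_0'$ of order $\alpha^{-2}$. Each step changes $(r')^2$ by $O(1)$. Therefore $r_k'=1/\alpha-z_0+O(\alpha)$ and $h_k'=O(\alpha^2)$ for all $k$.

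Equation (11) now shows that the average of $h_k'r_k'$ is $(1+O(\alpha^2))\Theta/r_0'$. Subtracting $\alpha^4r_k'$ gives

$$\overline{p'}=\alpha\Theta+\alpha^2\Theta z_0+O(\alpha^3). \tag{15}$$

In particular, $s=\alpha\Theta+O(\alpha^2)>0$.

*The small block.* Suppose that $z_k\le2\delta$ for all $k$. Since $r_k\ge\alpha/\sqrt M$, both cycles have $h_k=1/4+O(\delta+\alpha)$. If $h_k$ were exactly $1/4$, then (10) and (11) would give

$$\frac{r_0^2}{\alpha^2}=\frac1{M(1-(1-\eta/4)^2)}$$

for both periods. They would also give $r_k>r_0$ for $k\ge1$, because $M\ge2$. The ratios $r_k/\alpha$ depend smoothly on the $h_k$. Hence $\bar p-p_*=\alpha(c_0+O(\delta+\alpha))$ for some $c_0=c_0(\eta,M,\tau)>0$.

Using (15) for both periods and the definition of $s$, we find

$$\overline{\partial_zF}\le-\alpha(\bar p-p_*)+\alpha^2\Theta(z_0-\delta)+O(\alpha^3)\le-\alpha^2\big(c_0-O(\delta+\alpha)\big).$$

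Fix $\delta$ small. For small $\alpha$ the right side is negative, which contradicts $z_\tau=z_0$. So some $z_k$ exceeds $2\delta$, and (14) gives $z_0=2\delta+O(\alpha)$.

*The two gaps.* At the start of the cycle of period $\tau$, each of the first four terms of $f$ is $O(\alpha^2)$. So $F=-2s\delta+O(\alpha^2)$ there. The third and fifth terms alone show that $\min F\ge-2s\delta-2s^2$. At the baseline point, $F\ge-s\delta$. By Lemma 2,

$$\lim_{d\to\infty}B_\tau=O(\alpha^2),\qquad\lim_{d\to\infty}B_1\ge\alpha\Theta\delta-O(\alpha^2).$$

The ratio is $\Omega(1/\alpha)=\Omega(\kappa^{1/4})$. ∎

## 7 Consequences for the Design of DP-PASGD

### 7.1 Resource Budget

In [1], running $K$ iterations costs $c_1K/\tau+c_2K$. Consider any admissible period with $\tau\le1+1/(M\eta L)$. By Theorem 1, paying for period one instead improves the gradient floor by at most an absolute constant, *on each individual loss*. Above the threshold, paying for period one can make the loss floor worse by a factor of order $\kappa$. The errors converge geometrically to the floors, so these comparisons also hold, up to constants, for all sufficiently large $K$.

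For an explicit example, take $M=16$, $\eta L=1/2$, $\tau=2$, and the loss (13) with $\rho^2=1/3$. At $\lambda=0$ we have $H(\rho)=25/256-7/48<0$. So in the high-dimensional limit, $B_2\le\lambda/6$ for all small $\lambda$. For period one, (12) gives $F'\to\rho/6$ and $B_1\to1/216$ as $\lambda\to0$. Skipping every second aggregation thus lowers the error by a factor of at least $(1-o(1))\kappa/36$. With the costs $c_1=100$ and $c_2=1$ used in [1], it also lowers the resource cost from $101K$ to $51K$.

### 7.2 Privacy Budget

**Corollary 1.** *Above the threshold, there are a loss and noise levels $\sigma<\sigma'$ such that $B_\tau$ is strictly smaller at $\sigma'$ than at $\sigma$.*

*Proof.* Fix a loss of the form (13) in the original units. After normalization, $\rho$ is proportional to $1/\sigma$, and the original error is a fixed multiple of $B_\tau/\rho^2$.

The proof of Theorem 3(a) gives $\rho_1$ with $H(\rho_1)<0$ at $\lambda=0$. By continuity, there is $t<1$ with $H(t\rho_1)<0$ for all small $\lambda$. At this noise level, $\lim_dB_\tau/\rho_1^2\le\lambda t^2/2$.

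Choose $\rho_2>\rho_1$ with $1-\tau/\rho_2^2>t^2$, and take $\lambda<\Theta/\rho_2^2$. A cycle for $\rho_2$ has some $r_k>\rho_2$, since otherwise (11) would give $r_0^2\ge\Theta/\lambda>\rho_2^2$. As $r_k^2\le r_0^2+k$, we get

$$\lim_d B_\tau/\rho_2^2\ge\tfrac\lambda2(1-\tau/\rho_2^2)>\tfrac\lambda2t^2 .$$

The radius $\rho_2$ corresponds to the smaller noise level. ∎

Exhausting the privacy budget can therefore be suboptimal too.

## 8 Conclusion

We have determined how far the limiting error of DP-PASGD can depart from that of averaging at every iteration on the same loss. The factor $1+\Lambda$ in the worst-case bound does not describe this comparison. The squared gradient norm can grow by a factor of order $(1+\Lambda)^2$, and it can shrink without limit once $\Lambda$ passes $2+O(1/M)$. At the same point, the largest gain in the optimality gap jumps from order $\kappa^{1/4}$ to order $\kappa$.

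The results concern a common loss, exact gradients and a fixed learning rate. The extremal losses are high-dimensional, and we have not measured these effects on real datasets. It remains open to locate the threshold inside the window $[2-8/M,\,2+3/M]$, and to extend the comparison to heterogeneous devices and mini-batch noise.
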